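\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\EOP}{\hfill$\square$\medskip}

\title{Optimal polynomial-time learning of two-level monotonic\\ multistage recommender systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multistage recommender system predicts how far a user will proceed along a chain of actions on an item. The two-level monotonic model of Dai, Shen and Pan does so through a nonnegative factorization over users, items and stages. Its statistical guarantee concerns the global minimizer of a nonconvex cost, which the accompanying algorithm need not find. In this article, we show that the stages themselves can remove this computational obstacle. Suppose that the latent factors have linearly independent stage profiles and that the user factors are bounded away from zero. For strongly convex losses, we give an algorithm, polynomial in all dimensions, whose regret against the factor model is logarithmic in the number of observations and linear in the number of users plus items. The user-item pairs may be chosen by an adaptive adversary, and the model may be misspecified. A lower bound matches the dependence on users, items and stages, as well as the logarithm. For $n$ users and $n$ items under arbitrary missingness, the sample size at which excess risk $\epsilon$ is efficiently attainable falls from $\min(n/\epsilon^2,n^2/\epsilon)$ to $n/\epsilon$, up to logarithms. Finally, linear independence is the exact boundary for recommenders based on bounded embeddings: for every dependent set of nonzero stage profiles, estimating the chain probabilities by such a recommender is NP-hard.
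\end{abstract}

\section{Introduction}

Feedback in a recommender system often arrives as a chain. A reader opens an article, may then like it, and may then follow it. A shopper clicks on a product, may add it to a cart, and may buy it. The task is to predict any later action given any earlier one, for all user-item pairs, from the small fraction of pairs that have been shown. These pairs are far from a uniform sample. Typically, the system itself selects them on the basis of earlier feedback.

\citet{dai} observed that the Bayes rules for all pairs of stages are generated by one nonnegative score per stage and a baseline score. They modeled these scores by a latent factor model shared across stages, and proved a fast rate for the global minimizer of a large-margin cost. Their blockwise descent algorithm, however, is only guaranteed to reach a stationary point. This leaves a basic question: can the statistical benefit of the model be obtained by any efficient method, without assumptions on which pairs are observed?

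The single-stage theory is discouraging, since fitting a low-rank matrix on an arbitrary set of entries is NP-hard. One might expect a third, stage-indexed factor to make matters worse. We show that it helps. With one stage, a user acts on the latent vector of an item as a linear functional. With enough distinct stages, a user acts as an \emph{invertible} linear map. A convex relaxation that contains this map together with its inverse attains the optimal rate.

\subsection{Literature review and our contributions}

Latent factor models for monotonic chains were developed by \citet{wan} and \citet{dai}. Efficient estimators with fast rates are known for matrix and tensor completion under uniform or product sampling \citep{negahban,xia,cai}. \citet{li} obtain logarithmic regret for online tensor learning under independent sub-Gaussian or uniform designs, with a correct model and a good initial value.

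Under arbitrary sampling, max-norm methods give excess risk of order $N^{-1/2}$ from $N$ noisy observations \citep{foygel}, and online matrix prediction gives regret of order $N^{1/2}$ \citep{hks,christiano,moridomi}. Sharper results are available for additive and rank-one matrices \citep{chen}. Exponential weights over a net give logarithmic regret in exponential time \citep{lu}.

On the negative side, \citet{hardt}, \citet{chawin} and \citet{fei} derive hardness of bounded low-rank completion from graph coloring. Our reduction follows this line. In particular, it borrows from \citet{chawin} the combination of a net argument with the coloring theorem of \citet{kowz}.

The contributions of this article are as follows.
\begin{itemize}
\item A polynomial-time algorithm has logarithmic regret against the well-conditioned multistage factor model, for adversarial user-item pairs (Theorem~\ref{thm:main}). It needs no initial estimate and is told neither the number of factors nor the stage profiles. To our knowledge, this is the first efficient method with regret of the order of the parameter count, times a logarithm, for this model with more than one factor and unrestricted observation patterns.
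\item The regret is minimax optimal up to a factor depending only on the conditioning and the range of the scores (Theorem~\ref{thm:lower}).
\item Consequences include a fast oracle inequality for the large-margin risk of \citet{dai} with a logistic surrogate, and square-root regret when the system chooses what to show (Corollaries~\ref{cor:batch} and~\ref{cor:bandit}). All predictions are two-level monotonic.
\item For recommenders based on bounded embeddings, we determine exactly which stage matrices are tractable, assuming $\mathrm{NP}\ne\mathrm{RP}$ (Theorem~\ref{thm:dichotomy}).
\end{itemize}

\section{Multistage prediction on a monotonic chain}

There are $n$ users, $m$ items and $T$ stages. Showing an item to a user produces a binary chain
\[
1=Y^0\ge Y^1\ge\cdots\ge Y^T\ge0 .
\]
Item $j$ has a known nonzero covariate vector $\phi_j\in\R_+^p$, which may contain numerical features and indicators of categorical ones. After redundant coordinates are deleted, $\phi_1,\dots,\phi_m$ span $\R^p$, so $p\le m$. If only item identities are available, then $p=m$ and $\phi_j$ is the standard basis vector $e_j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product.

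\subsection{Two-level monotonicity and the factor model}

Given nonnegative scores $z^0,\dots,z^T$, put
\begin{equation}\label{eq:f}
f^{t't}(z)=z^0-\sum_{r=t'+1}^t z^r,\qquad 0\le t'<t\le T .
\end{equation}
A user who has reached stage $t'$ is predicted to reach stage $t$ if $f^{t't}>0$. The function $f^{t't}$ is nonincreasing in $t$ and nondecreasing in $t'$, which gives the two-level monotonicity of \citet{dai}.

Let $P$ be the number of scores to be learned. Thus $P=T+1$ if $z^0$ is learned, and $P=T$ if it is fixed. Scores range over
\[
\cD=\{z\in\R_+^P:\|z\|_1\le R\}.
\]
The factor model assigns to the pair $(i,j)$ the score vector
\begin{equation}\label{eq:model}
h_{ij}=Q(a_i\circ b_j),\qquad Q\in\R_+^{P\times K},\quad a_i\in\R_+^K,\quad b_j=B\phi_j\in\R_+^K,
\end{equation}
where $Q$, $B$ and all $a_i$ are unknown. The $k$th column of $Q$ is the \emph{stage profile} of factor $k$.

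For $\kappa\ge2$, let $\cF_\kappa$ consist of all arrays \eqref{eq:model}, with any $K$, such that every $h_{ij}\in\cD$ and
\begin{equation}\label{eq:cond}
\kappa^{-1}\|x\|\le\|Q\diag(a_i)x\|\le\|x\|\qquad\text{for all $i$ and all }x\in\R^K .
\end{equation}
For example, suppose that $Q$ has full column rank and condition number $\kappa_0$, and that $a_i\in[1/\rho,1]^K$. After a scalar is moved from $Q$ to $B$, condition \eqref{eq:cond} holds with $\kappa=\rho\kappa_0$. Condition \eqref{eq:cond} forces $K\le P$. It requires no diversity among users or among items, and the item factors may be sparse. The class $\cF_\kappa$ is in general nonconvex.

\subsection{Multistage losses under arbitrary exposure}

In round $s=1,\dots,N$, a pair $(i_s,j_s)$ is selected by an arbitrary rule that may depend on the past. The learner predicts $\hat h_s\in\cD$ and then observes a differentiable loss $\ell_s$ on $\cD$. Let $\cH_s$ be the information available just before $\ell_s$ is revealed, and put $\bar\ell_s(z)=\E(\ell_s(z)\mid\cH_s)$.

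\medskip\noindent\textbf{Assumption A (Curvature).} On $\cD$, $\|\nabla\ell_s\|\le L$ and $\bar\ell_s$ is $\sigma$-strongly convex, where $\sigma>0$.
\medskip

Curvature is required only in conditional expectation. This matters because a chain that stops early says nothing about the later stages.

Two losses are of particular interest. The first is the multistage large-margin loss of \citet{dai}, for which $P=T+1$:
\begin{equation}\label{eq:margin}
\ell(z)=\sum_{0\le t'<t\le T}w_{t't}\,Y^{t'}\,V\big((2Y^t-1)f^{t't}(z)\big).
\end{equation}
The second fixes $z^0=\log2$, so that $P=T$:
\begin{equation}\label{eq:hazloss}
\ell(z)=\sum_{t=1}^TY^{t-1}\big(e^{-z^t}+Y^tz^t\big).
\end{equation}
This loss is suited to the \emph{hazard model}, in which, for some $h^*\in\cF_\kappa$,
\begin{equation}\label{eq:hazard}
\Prob(Y_s^t=1\mid Y_s^{t-1}=1,\cH_s)=\exp(-h^{*t}_{i_sj_s}),\qquad t=1,\dots,T .
\end{equation}
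Under \eqref{eq:hazard}, the probability of reaching stage $t$ from stage $t'$ is $p^{t't}_{ij}=\frac12\exp f^{t't}(h^*_{ij})$. Hence \eqref{eq:f}, evaluated at $h^*_{ij}$, is the Bayes rule for every pair of stages.

\begin{lemma}[Curvature of multistage losses]\label{lem:loss}
Suppose that $\Prob(Y_s^{T-1}=1\mid\cH_s)\ge\pi>0$.
\begin{enumerate}
\item[(a)] Let $T\ge2$ and $0<w_0\le w_{t't}\le1$. Let $V$ be twice continuously differentiable, with $|V'|\le v_1$ and $V''\ge v_2>0$ on $[-R,R]$. Then \eqref{eq:margin} satisfies Assumption A with $L=v_1(T+1)^{5/2}$ and $\sigma=\pi w_0v_2/(6T+5)$.
\item[(b)] The loss \eqref{eq:hazloss} satisfies Assumption A with $L=1+R$ and $\sigma=\pi e^{-R}$. Under \eqref{eq:hazard}, one may take $\pi=e^{-R}$, and
\begin{equation}\label{eq:quad}
\bar\ell_s(z)-\bar\ell_s(h^*_{i_sj_s})\ge\tfrac12e^{-2R}\|z-h^*_{i_sj_s}\|^2\qquad\text{for all }z\in\cD .
\end{equation}
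\end{enumerate}
\end{lemma}

Part (a) covers the logistic, exponential and squared surrogates. It does not cover the hinge loss, which has no curvature.

\subsection{Connection with existing frameworks}

Two efficient approaches apply directly under arbitrary exposure. One may learn each user separately by online strongly convex optimization \citep{hak}. This gives logarithmic regret but shares nothing across users. Alternatively, one may unfold \eqref{eq:model} into an $nP\times m$ matrix and compete with a norm ball containing it. This shares information but gives regret of order $N^{1/2}$. Table~\ref{tab} compares these guarantees with ours.

\begin{table}[ht]\centering
\begin{tabular}{lccc}\toprule
Method & Polynomial time & Regret & Samples for excess risk $\epsilon$\\\midrule
Each user separately & yes & $n^2\log N$ & $n^2/\epsilon$\\
Online matrix prediction & yes & $\sqrt{nN}$ & $n/\epsilon^2$\\
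Exponential weights on a net & no & $n\log N$ & $n/\epsilon$\\
Proposed & yes & $n\log N$ & $n/\epsilon$\\\bottomrule
\end{tabular}
\caption{Orders of the guarantees against $\cF_\kappa$ under arbitrary exposure, for $n=m=p$ and fixed $P,\kappa,R,L,\sigma$. Logarithms are omitted in the last column.}\label{tab}
\end{table}

\section{Polynomial-time computation}

Put $d=2nP+p$. Divide the coordinates of $\R^d$ into two blocks of size $P$ for each user and one block of size $p$. Let $E_i,F_i\in\R^{d\times P}$ and $J\in\R^{d\times p}$ be the corresponding groups of columns of $I_d$. For a symmetric $d\times d$ matrix $G$, define
\[
c_j=J\phi_j,\qquad h_{ij}(G)=E_i^\top Gc_j .
\]
Let $\cG$ be the set of all $G\succeq0$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:G}
\begin{gathered}
E_i^\top GF_i=I_P,\qquad h_{ij}(G)\in\cD,\\
E_i^\top GE_i\preceq I_P,\qquad F_i^\top GF_i\preceq\kappa^2I_P,\qquad c_j^\top Gc_j\le\kappa^2R^2 .
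\end{gathered}
\end{equation}
We regard $G$ as a Gram matrix. The block $E_i$ represents the linear map of user $i$, the block $F_i$ represents a right inverse of that map, and $c_j$ represents item $j$.

\begin{lemma}[Lifting]\label{lem:lift}
The set $\cG$ is compact and convex, and contains a positive definite matrix at which all inequality constraints are strict. For every $h\in\cF_\kappa$, there is $G^h\in\cG$ such that, for all $i,j$ and all $z\in\R^P$,
\begin{equation}\label{eq:lift}
h_{ij}(G^h)=h_{ij},\qquad (c_j-F_iz)^\top G^h(c_j-F_iz)\le\kappa^2\|h_{ij}-z\|^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Algorithm 1.}

\noindent\textbf{Step 1} (Initialization). Set $\gamma=\sigma/(2\kappa^2)$, $\eta=4\gamma/L^2$ and $s=1$.

\noindent\textbf{Step 2} (Fitting). Solve the convex problem
\begin{equation}\label{eq:ftrl}
G_s=\argmin_{G\in\cG}\Phi_s(G),\qquad \Phi_s(G)=\eta\sum_{r<s}\langle M_r,G\rangle-\log\det G .
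\end{equation}

\noindent\textbf{Step 3} (Prediction). Receive $(i_s,j_s)$ and predict $\hat h_s=h_{i_sj_s}(G_s)$.

\noindent\textbf{Step 4} (Update). Observe $g_s=\nabla\ell_s(\hat h_s)$ and set
\[
u_s=c_{j_s}-F_{i_s}\hat h_s,\qquad v_s=E_{i_s}g_s,\qquad
M_s=\tfrac12(u_sv_s^\top+v_su_s^\top)+\gamma u_su_s^\top .
\]
Increase $s$ by one and return to Step 2.
\medskip

Since $\hat h_s\ge0$, every prediction is two-level monotonic. The main property of the algorithm is the following.

\begin{lemma}[Monotonicity of the optimal value]\label{lem:potential}
For every sequence of pairs, and of gradients with $\|g_s\|\le L$, we have $\Phi_{s+1}(G_{s+1})\ge\Phi_s(G_s)$.
\end{lemma}

The reason is that the single quantity $u_s^\top G_su_s$ plays two roles. It measures how badly the inverse of the user fails to reconstruct the item from the predicted scores. By the constraint $E_i^\top GF_i=I_P$, it also bounds how easily the prediction can move in the geometry of $\log\det$. The term $\gamma u_su_s^\top$ therefore pays for the instability of the prediction. By \eqref{eq:lift}, the same term costs a true factor model no more than the curvature of the loss returns.

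The log-determinant regularizer was used for online matrix prediction by \citet{christiano} and \citet{moridomi}, with regret of order $N^{1/2}$. Paying for instability with curvature is the principle behind logarithmic regret for convex classes \citep{hak}. Inverting one factor to linearize a bilinear equation is familiar from self-calibration \citep{ling}. What is new here is the joint lifting of a factor and its inverse, and the resulting cancellation in Lemma~\ref{lem:potential}.

\begin{lemma}[Running time]\label{lem:time}
Algorithm 1 can be implemented in time polynomial in $n,m,P,N$, the bit length of the input and $\log(1/\delta)$. The implementation adds at most $\delta$ to the bound of Theorem~\ref{thm:main}.
\end{lemma}

\section{Theory}

Our main result requires no assumption on the pairs and no model for the responses beyond Assumption A.

\begin{theorem}[Logarithmic regret]\label{thm:main}
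Under Assumption A, Algorithm 1 satisfies, for every $N$ and every $h\in\cF_\kappa$,
\begin{equation}\label{eq:main}
\E\sum_{s=1}^N\big\{\ell_s(\hat h_s)-\ell_s(h_{i_sj_s})\big\}\le
\Gamma_N:=\frac{\kappa^2L^2}{2\sigma}\,d\,\Big\{6+\log\Big(1+\frac Nd\Big)\Big\},
\end{equation}
where $d=2nP+p$. If each $\ell_s$ is itself $\sigma$-strongly convex, the bound holds without the expectation, on every sequence and simultaneously for all $h\in\cF_\kappa$.
\end{theorem}

No algorithm has regret of smaller order, even with unlimited computation and a correct model.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\phi_j=e_j$, $m\ge T$, $R\ge1$ and $N\ge nT+m$. For every learner, there are a fixed sequence of pairs and $h^*\in\cF_\kappa$ such that, under \eqref{eq:hazard} and with the loss \eqref{eq:hazloss},
\[
\E\sum_{s=1}^N\big\{\ell_s(\hat h_s)-\ell_s(h^*_{i_sj_s})\big\}\ge
c\,e^{-2R}(nT+m)\log\Big(1+\frac N{nT+m}\Big),
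\]
where $c>0$ is an absolute constant.
\end{theorem}

Under the hazard model, the constants $L$ and $\sigma$ of Lemma~\ref{lem:loss}(b) depend only on $R$. In the setting of Theorem~\ref{thm:lower}, the minimax regret is therefore
\[
\Theta_{\kappa,R}\Big((nT+m)\log\Big(1+\frac N{nT+m}\Big)\Big),
\]
uniformly in $n,m,T,N$, and it is attained in polynomial time.

We next return to a fixed data set. Suppose that the rounds are independent and identically distributed, and that the pair has an arbitrary unknown law $\mu$. For an array $h$, define the risk $l(h)=\E\,\ell(h_{ij})$ and the norm $\|h\|_\mu^2=\E\|h_{ij}\|^2$. For weights $w_{t't}\ge0$ with sum $\bar w$, define the multistage misclassification error
\[
e(h)=\sum_{t'<t}w_{t't}\,\Prob\big(Y^{t'}=1,\ \mathbb I\{f^{t't}(h_{ij})>0\}\ne Y^t\big).
\]
Put
\[
\bar h_{ij}=\frac1N\sum_{s=1}^Nh_{ij}(G_s),\qquad
\epsilon_N^2=\kappa^2(1+R)^2e^{4R}\,\frac dN\Big\{6+\log\Big(1+\frac Nd\Big)\Big\}.
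\]

\begin{corollary}[Arbitrary missingness]\label{cor:batch}
Under Assumption A,
\begin{equation}\label{eq:oracle}
\E\,l(\bar h)\le\inf_{h\in\cF_\kappa}l(h)+\Gamma_N/N .
\end{equation}
Under the hazard model, with the loss \eqref{eq:hazloss},
\[
\E\|\bar h-h^*\|_\mu^2\le\epsilon_N^2,\qquad \E\,e(\bar h)-e(h^*)\le2\bar w\sqrt T\,\epsilon_N .
\]
If also $|p_{ij}^{t't}-\frac12|\ge\theta>0$ for all $t'<t$ and all $(i,j)$ in the support of $\mu$, then $\E\,e(\bar h)-e(h^*)\le2\bar wT\epsilon_N^2/\theta$.
\end{corollary}

Applied to \eqref{eq:margin}, inequality \eqref{eq:oracle} answers the question in the introduction for $\cF_\kappa$. An efficient method matches the global minimum of the nonconvex large-margin risk, with leading constant one and a fast remainder.

Because Theorem~\ref{thm:main} allows adaptive exposure, the learner may also choose what to show. Suppose that in each round an adversary presents a user $i_s$ and a set $\mathcal C_s$ of at most $S$ items. The learner shows one item $j_s\in\mathcal C_s$ and observes only its chain. Let $\nu(z)=\exp(-\|z\|_1)$ be the probability of completing a chain with scores $z$.

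\begin{corollary}[Choosing recommendations]\label{cor:bandit}
Under the hazard model, there is a polynomial-time policy with
\[
\E\sum_{s=1}^N\Big\{\max_{j\in\mathcal C_s}\nu(h^*_{i_sj})-\nu(h^*_{i_sj_s})\Big\}\le\sqrt{2ST}\,N\epsilon_N .
\]
For fixed $T,\kappa,R$, this bound is $O\big(\sqrt{S(n+p)N\log(eN)}\big)$.
\end{corollary}

Finally, we examine the role of linear independence. Fix a rational matrix $Q\in\R_+^{T\times K}$ with no zero column. Let $\mathcal M(Q)$ consist of the arrays \eqref{eq:model} with this $Q$, with $\phi_j=e_j$, $a_i\in[\frac12,1]^K$ and $\|h_{ij}\|_1\le1$. Each such array generates chains through \eqref{eq:hazard}.

A \emph{$(D,C)$-embedding recommender} is an array $\hat h$, together with user vectors $x_i\in[-1,1]^D$, such that
\[
\|\hat h_{ij}-\hat h_{i'j}\|\le C\|x_i-x_{i'}\|_\infty\qquad\text{for all }i,i',j .
\]
This includes bounded factor models of any fixed rank, and Lipschitz neural networks applied to bounded embeddings.

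Call $Q$ \emph{tractable} if there are constants $D,C$ and a randomized algorithm with the following property. For all $n,m,\mu$, all $\epsilon\in(0,1)$ and all $h^*\in\mathcal M(Q)$, it draws independent observations, runs in time polynomial in $n,m,1/\epsilon$, and returns a $(D,C)$-embedding recommender with $\E\|\hat h-h^*\|_\mu^2\le\epsilon$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(a)] If the columns of $Q$ are linearly independent, then $Q$ is tractable, with $D=T^2$ and error $O_Q\big((n+m)\log(N)/N\big)$ from $2N$ observations, $N\ge2$. The algorithm needs only an upper bound on the condition number of $Q$.
\item[(b)] If the columns of $Q$ are linearly dependent, then $Q$ is not tractable unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

For generic stage profiles, the boundary is thus $K=T$. Recording one more stage can turn an NP-hard estimation problem into one that is solvable in polynomial time at the fast rate.

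We close with the limits of these results. Algorithm 1 competes with $\cF_\kappa$, but its output need not belong to $\cF_\kappa$. Theorem~\ref{thm:dichotomy}(b) concerns the estimation of probabilities by bounded embeddings; it does not exclude other predictors when $K>T$. The experiments of \citet{dai} use more factors than scores and so lie outside \eqref{eq:cond}. Our constants deteriorate when late stages are rarely reached. Lastly, Step 2 is a semidefinite program of dimension $d$, and we make no claim about its practical speed.

\appendix
\section*{Technical Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:loss}.}
(a) On $\cD$ we have $|f^{t't}|\le R$ and $\|\nabla f^{t't}\|\le\sqrt{T+1}$. There are fewer than $(T+1)^2$ pairs of stages, which gives $L$. For $x\in\R^{T+1}$, put $\Sigma=\sum_{t'<t}f^{t't}(x)^2$. Since $Y^{t'}\ge Y^{T-1}$ for $t'<T$,
\[
x^\top\nabla^2\bar\ell_s(z)x\ge\pi w_0v_2\Sigma .
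\]
Now $x^0=f^{01}(x)+f^{12}(x)-f^{02}(x)$, and $x^t=x^0-f^{t-1,t}(x)$ for $t\ge1$. Hence $(x^0)^2\le3\Sigma$ and $\sum_{t\ge1}(x^t)^2\le6T\Sigma+2\Sigma$. Therefore $\|x\|^2\le(6T+5)\Sigma$, which gives $\sigma$.

(b) The $t$th partial derivative is $Y^{t-1}(Y^t-e^{-z^t})$. Its absolute value is at most $z^t$ if $Y^t=1$, at most one at the first $t$ with $Y^t=0$, and zero afterwards. Thus $\|\nabla\ell_s\|\le\|\nabla\ell_s\|_1\le1+R$. The Hessian of $\bar\ell_s$ is diagonal, with entries $\Prob(Y_s^{t-1}=1\mid\cH_s)e^{-z^t}\ge\pi e^{-R}$. Under \eqref{eq:hazard}, every stage is reached with probability at least $e^{-R}$, and $\nabla\bar\ell_s(h^*_{i_sj_s})=0$. Strong convexity then gives \eqref{eq:quad}. \EOP

\noindent\textbf{Proof of Lemma~\ref{lem:lift}.}
The set $\cG$ is closed and convex. Since the $\phi_j$ span $\R^p$, the constraints bound all diagonal blocks of $G\succeq0$, so $\cG$ is compact.

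For a strictly feasible point, take
\[
E_i^\top GE_i=\tfrac12I_P,\qquad E_i^\top GF_i=I_P,\qquad F_i^\top GF_i=3I_P,\qquad J^\top GJ=\xi I_p .
\]
Let every entry of each $E_i^\top GJ$ equal $\xi^2$, complete by symmetry, and set the remaining blocks to zero. Then $h_{ij}(G)=\xi^2\|\phi_j\|_1\mathbf 1$. For a small $\xi>0$ of polynomial bit length, $G$ is positive definite and all inequalities are strict, because $3<\kappa^2$.

Now let $h\in\cF_\kappa$. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $Q$, and put
\[
A_i=[\,Q\diag(a_i),\ U\,]\in\R^{P\times P},\qquad
\tilde B=\begin{pmatrix}B\\0\end{pmatrix}\in\R^{P\times p}.
\]
By \eqref{eq:cond}, the singular values of $A_i$ lie in $[1/\kappa,1]$. Moreover, $h_{ij}=A_i\tilde B\phi_j$. Define $X\in\R^{P\times d}$ by
\[
XE_i=A_i^\top,\qquad XF_i=A_i^{-1},\qquad XJ=\tilde B,
\]
and let $G^h=X^\top X$. Then $E_i^\top G^hF_i=I_P$ and $h_{ij}(G^h)=h_{ij}$. Also $E_i^\top G^hE_i=A_iA_i^\top\preceq I_P$ and $F_i^\top G^hF_i=A_i^{-\top}A_i^{-1}\preceq\kappa^2I_P$. Finally,
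\[
X(c_j-F_iz)=A_i^{-1}(h_{ij}-z).
\]
This proves \eqref{eq:lift}. The case $z=0$ gives $c_j^\top G^hc_j\le\kappa^2R^2$, so $G^h\in\cG$. \EOP

\noindent\textbf{Proof of Lemma~\ref{lem:potential}.}
By Lemma~\ref{lem:lift}, $G_s$ exists and is positive definite. Write $\Xi=\eta\sum_{r<s}M_r$. First-order optimality gives $\langle\Xi-G_s^{-1},G-G_s\rangle\ge0$ for all $G\in\cG$. Hence, for positive definite $G\in\cG$ and $Z=G_s^{-1/2}GG_s^{-1/2}$,
\begin{equation}\label{eq:breg}
\Phi_s(G)-\Phi_s(G_s)=\langle\Xi,G-G_s\rangle-\log\det Z\ge\tr Z-d-\log\det Z .
\end{equation}
Put $H=\eta G_s^{1/2}M_sG_s^{1/2}$, so that $\eta\langle M_s,G\rangle=\tr(HZ)$. If $I+H\succ0$, then
\begin{equation}\label{eq:step}
\Phi_{s+1}(G)-\Phi_s(G_s)\ge\tr\big((I+H)Z\big)-d-\log\det Z\ge\log\det(I+H).
\end{equation}
The last step applies $\lambda-1\ge\log\lambda$ to the eigenvalues of $Z^{1/2}(I+H)Z^{1/2}$.

It remains to compute $I+H$. The constraint $E_i^\top GF_i=I_P$ gives
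\begin{equation}\label{eq:identity}
v_s^\top Gu_s=g_s^\top\big(h_{i_sj_s}(G)-\hat h_s\big)\qquad\text{for all }G\in\cG .
\end{equation}
Let $x=G_s^{1/2}u_s$ and $y=G_s^{1/2}v_s$. Taking $G=G_s$ in \eqref{eq:identity} shows that $x^\top y=0$. Also $\|y\|^2=g_s^\top E_{i_s}^\top G_sE_{i_s}g_s\le L^2$. We have
\[
H=\tfrac\eta2(xy^\top+yx^\top)+\eta\gamma xx^\top .
\]
Choose an orthonormal basis in which $x$ and $y$ are nonnegative multiples of the first and second basis vectors. In this basis, $I+H$ is the direct sum of an identity matrix and
\[
\begin{pmatrix}1+\eta\gamma\|x\|^2&\eta\|x\|\|y\|/2\\ \eta\|x\|\|y\|/2&1\end{pmatrix}.
\]
The diagonal entries are positive. Since $\eta=4\gamma/L^2$, the determinant satisfies
\[
1+\eta\|x\|^2\big(\gamma-\eta\|y\|^2/4\big)\ge1 .
\]
Thus $I+H\succ0$ and $\log\det(I+H)\ge0$. Taking $G=G_{s+1}$ in \eqref{eq:step} completes the proof. \EOP

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
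Fix $h\in\cF_\kappa$ and abbreviate $h_s=h_{i_sj_s}$. By \eqref{eq:identity}, \eqref{eq:lift} and $\gamma\kappa^2=\sigma/2$,
\begin{equation}\label{eq:compare}
g_s^\top(\hat h_s-h_s)-\frac\sigma2\|\hat h_s-h_s\|^2\le-\langle M_s,G^h\rangle .
\end{equation}
Let $\alpha=d/(N+d)$ and $G'=(1-\alpha)G^h+\alpha G_1\in\cG$. Since $G'\succeq\alpha G_1$, Lemma~\ref{lem:potential} yields
\[
\Phi_1(G_1)\le\Phi_{N+1}(G_{N+1})\le\Phi_{N+1}(G')
\le\eta\sum_{s=1}^N\langle M_s,G'\rangle+\Phi_1(G_1)+d\log\frac1\alpha .
\]
Rearranging,
\begin{equation}\label{eq:sum}
-\sum_{s=1}^N\langle M_s,G^h\rangle\le\frac d\eta\log\Big(1+\frac Nd\Big)+\alpha\sum_{s=1}^N\langle M_s,G_1-G^h\rangle .
\end{equation}

We bound the last sum. By \eqref{eq:G} and the triangle inequality, $\|G_1^{1/2}u_s\|\le2\kappa R$. Together with \eqref{eq:identity} and $u_s^\top G^hu_s\ge0$, this gives
\[
\langle M_s,G_1-G^h\rangle\le g_s^\top\big(h_{i_sj_s}(G_1)-h_s\big)+4\gamma\kappa^2R^2\le2LR+2\sigma R^2 .
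\]
Strong convexity of $\bar\ell_s$ between $0$ and $Re_1$ implies $\sigma R\le2L$. The right side is therefore at most $12L^2/\sigma$. This is at most $6/\eta$, because $1/\eta=\kappa^2L^2/(2\sigma)$ and $\kappa\ge2$. Since $\alpha N\le d$, \eqref{eq:compare} and \eqref{eq:sum} give
\begin{equation}\label{eq:path}
\sum_{s=1}^N\Big\{g_s^\top(\hat h_s-h_s)-\frac\sigma2\|\hat h_s-h_s\|^2\Big\}\le\Gamma_N
\end{equation}
on every sequence and for every $h\in\cF_\kappa$.

If $\ell_s$ is $\sigma$-strongly convex, the $s$th summand is at least $\ell_s(\hat h_s)-\ell_s(h_s)$. This proves the second assertion. In general, for fixed $h$, both $\hat h_s$ and $h_s$ are $\cH_s$-measurable, and $\E(g_s\mid\cH_s)=\nabla\bar\ell_s(\hat h_s)$. By Assumption A, the conditional expectation of the $s$th summand is at least $\bar\ell_s(\hat h_s)-\bar\ell_s(h_s)$. Taking expectations in \eqref{eq:path} proves \eqref{eq:main}. \EOP

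\noindent\textbf{Proof of Lemma~\ref{lem:time}.}
Problem \eqref{eq:ftrl} is a determinant maximization problem of polynomial size over a bounded set, with an explicit strictly feasible point. The ellipsoid method finds a feasible $\xi$-minimizer $G$ in time polynomial in the size of the problem and $\log(1/\xi)$ \citep{gls}. By \eqref{eq:breg}, $\|Z-I\|\le2\sqrt\xi$ for small $\xi$. Hence $\|h_{ij}(G)-h_{ij}(G_s)\|\le2\kappa R\sqrt\xi$.

Given $0<\delta_s\le1/(\eta L)$, we can thus use rational vectors of polynomial bit length such that
\[
\hat h_s\in\cD,\quad \|\hat h_s-h_{i_sj_s}(G_s)\|\le\delta_s,\qquad
\|g_s\|\le L,\quad \|g_s-\nabla\ell_s(\hat h_s)\|\le\delta_s .
\]
Define $M_s$ from these vectors, and let $G_s$ still denote the exact minimizer in \eqref{eq:ftrl}. Identity \eqref{eq:identity} remains valid and now gives $|x^\top y|\le L\delta_s$. For general $x,y$, a two-dimensional computation shows that
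\[
\det(I+H)=(1+\eta x^\top y/2)^2+\eta\|x\|^2\big(\gamma-\eta\|y\|^2/4\big)\ge(1-\eta L\delta_s/2)^2>0 .
\]
The matrix $H$ has at most one negative eigenvalue, so $I+H\succ0$. By \eqref{eq:step}, the optimal value falls by at most $2\eta L\delta_s$ in round $s$. This adds $2L\delta_s$ to \eqref{eq:path}. The error in the gradient adds at most $2R\delta_s$. It suffices to take $\delta_s\le\delta/\{4(L+R)s^2\}$. \EOP

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $M=\max(nT,m)$. We exhibit $M$ pairs, each governed by its own parameter $\vartheta\in[\frac12,1]$.

If $M=nT$, take $K=T$ and $Q=I_T$. Let $b_j=e_j$ for $j\le T$, let $b_j=0$ otherwise, and let $a_i\in[\frac12,1]^T$ be free. The pairs are $(i,t)$ with $t\le T$, and $h^*_{it}=a_{it}e_t$. If $M=m$, take $K=1$, $Q=e_1$ and $a_i=1$, and let $b_j\in[\frac12,1]$ be free. The pairs are $(1,j)$, and $h^*_{1j}=b_je_1$. In both cases $h^*\in\cF_\kappa$. An observation at a pair with parameter $\vartheta$ is equivalent to a Bernoulli variable with mean $e^{-\vartheta}$, whose Fisher information is $1/(e^\vartheta-1)<2$.

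Draw the parameters independently from a fixed smooth density on $[\frac12,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Present the $M$ pairs cyclically. The van Trees inequality \citep{gill} bounds the Bayes squared error below by the reciprocal of the expected information in the data plus $I_0$. Observations at other pairs are independent of the parameter and the observations of a given pair. Hence, at the $k$th visit to a pair,
\[
\E\|\hat h_s-h^*_{i_sj_s}\|^2\ge\frac1{2(k-1)+I_0}\ge\frac1{(2+I_0)k}.
\]
Each pair is visited at least $\lfloor N/M\rfloor$ times, and $\sum_{k\le x}1/k\ge\frac12\log(1+x)$ for $x\ge1$. By \eqref{eq:quad}, the Bayes regret is at least
\[
\frac{e^{-2R}M}{4(2+I_0)}\log\Big(1+\frac NM\Big).
\]
The result follows because $(nT+m)/2\le M\le nT+m$. \EOP

\noindent\textbf{Proof of Corollary~\ref{cor:batch}.}
The matrix $G_s$ is independent of round $s$, so $\E\,\ell_s(\hat h_s)=\E\,l(h(G_s))$. The risk $l$ is convex by Assumption A. Jensen's inequality and \eqref{eq:main} give \eqref{eq:oracle}. Under the hazard model, take $L=1+R$ and $\sigma=e^{-2R}$. Then \eqref{eq:quad} gives $\E\|\bar h-h^*\|_\mu^2\le2e^{2R}\Gamma_N/N=\epsilon_N^2$.

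Let $\bar p^{t't}_{ij}=\exp(-\sum_{r=t'+1}^t\bar h^r_{ij})$, so that $|\bar p^{t't}_{ij}-p^{t't}_{ij}|\le\sqrt T\|\bar h_{ij}-h^*_{ij}\|$. The excess error at $(i,j,t',t)$ is zero if the two predictions agree. Otherwise it is at most $2|p^{t't}_{ij}-\frac12|$, and
\[
|p^{t't}_{ij}-\tfrac12|\le|\bar p^{t't}_{ij}-p^{t't}_{ij}| .
\]
Averaging and the Cauchy--Schwarz inequality give the first classification bound. Under the margin condition, a disagreement forces $|\bar p^{t't}_{ij}-p^{t't}_{ij}|\ge\theta$. The excess error is then at most $2|\bar p^{t't}_{ij}-p^{t't}_{ij}|^2/\theta$, which gives the second bound. \EOP

\noindent\textbf{Proof of Corollary~\ref{cor:bandit}.}
We use the reduction of \citet{foster}. Given estimates $\hat\nu_j$ for at most $S$ items and $\lambda>0$, let $\hat\jmath$ maximize $\hat\nu_j$. Assign probability $\omega_j=1/\{S+\lambda(\hat\nu_{\hat\jmath}-\hat\nu_j)\}$ to each $j\ne\hat\jmath$, and the remaining probability to $\hat\jmath$. Their per-round inequality states that, for all values $\nu_j\in[0,1]$,
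\[
\sum_j\omega_j\big(\max_{j'}\nu_{j'}-\nu_j\big)\le\frac{2S}\lambda+\frac\lambda4\sum_j\omega_j(\hat\nu_j-\nu_j)^2 .
\]
Run Algorithm 1 with the loss \eqref{eq:hazloss}, and draw $j_s$ in this way with $\hat\nu_j=\nu(h_{i_sj}(G_s))$. Theorem~\ref{thm:main} and \eqref{eq:quad} give $\sum_s\E\|\hat h_s-h^*_{i_sj_s}\|^2\le N\epsilon_N^2$. Since $\nu$ is $\sqrt T$-Lipschitz on $\cD$, the regret is at most $2SN/\lambda+\lambda TN\epsilon_N^2/4$. Optimizing over $\lambda$ completes the proof. \EOP

\noindent\textbf{Proof of Theorem~\ref{thm:dichotomy}.}
(a) For the analysis, rescale $Q$ and the $b_j$ so that $\|Q\|=1$. Let $\kappa$ be twice the given bound on the condition number. Then $\mathcal M(Q)\subset\cF_\kappa$ with $R=1$. Compute $\bar h$ from the first $N$ observations. We round $\bar h$ to an embedding by a second convex program.

With $U$ as in the proof of Lemma~\ref{lem:lift}, put
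\[
W_i^*=\{Q\diag(a_i)Q^\top+UU^\top\}^{-1},\qquad \beta_j^*=Q(Q^\top Q)^{-1}b_j .
\]
Then $W_i^*h^*_{ij}=\beta_j^*$ for all $i,j$, and $(W^*,\beta^*)$ lies in the convex set
\[
\Omega=\{(W,\beta):\ I_T\preceq W_i\preceq\kappa^2I_T,\ \|\beta_j\|\le\kappa^2\ \text{for all }i,j\}.
\]
Condition on $\bar h$. Let $\psi(W,\beta)=\E_\mu\|W_i\bar h_{ij}-\beta_j\|^2$, and let $\hat\psi$ be its empirical version over the other $N$ pairs. The function $\hat\psi$ is a convex quadratic. Let $(\hat W,\hat\beta)$ minimize it over $\Omega$ to within $1/N$.

Each summand of $N\hat\psi$ lies in $[0,4\kappa^4]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, at each point of $\Omega$ we have
\[
\E\exp\{N(\psi/2-\hat\psi)/(4\kappa^4)\}\le1 .
\]
The summands are $O_Q(1)$-Lipschitz in the maximum norm of the parameters. In that norm, $\Omega$ has a $1/N$-net of log-cardinality $O_Q((n+m)\log N)$. Summing the last display over the net and applying Jensen's inequality gives $\E\sup_\Omega(\psi-2\hat\psi)\le O_Q((n+m)\log(N)/N)$. Consequently,
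\[
\E\,\psi(\hat W,\hat\beta)\le2\psi(W^*,\beta^*)+O_Q\Big(\frac{(n+m)\log N}N\Big),\qquad
\psi(W^*,\beta^*)\le\kappa^4\|\bar h-h^*\|_\mu^2 .
\]

Let $\hat h_{ij}$ be the Euclidean projection of $\hat W_i^{-1}\hat\beta_j$ onto $\cD$. Since $\hat W_i\succeq I_T$ and $\bar h_{ij}\in\cD$, we have $\|\hat h-\bar h\|_\mu^2\le\psi(\hat W,\hat\beta)$. Corollary~\ref{cor:batch} and the triangle inequality give the stated error. With $x_i=\hat W_i^{-1}\in[-1,1]^{T\times T}$, the array $\hat h$ is a $(T^2,T\kappa^2)$-embedding recommender.

\medskip
(b) We use the following theorem of \citet{kowz}. For every fixed $k\ge4$, it is NP-hard to distinguish $k$-colorable graphs from graphs that cannot be colored with $\binom k{\lfloor k/2\rfloor}-1$ colors.

Choose a nonzero rational $\zeta\in\ker Q$, with positive and negative parts $\zeta_+$ and $\zeta_-$. The vector $q=Q\zeta_+=Q\zeta_-$ is nonzero, because $Q$ is nonnegative and has no zero column. Scale $\zeta$ so that $\|q\|_1=\frac12$. Suppose that $Q$ is tractable with constants $D,C$. Put $\delta=1/(4k)$ and $\alpha=\delta\|q\|/4$, where the constant $k\ge4$ is so large that
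\begin{equation}\label{eq:k}
\lceil2C/\alpha\rceil^D<\binom k{\lfloor k/2\rfloor}.
\end{equation}
Such a $k$ exists because the left side grows polynomially in $k$.

Given a graph with $m\ge1$ edges, take its vertices as users and its edges as items. Orient each edge $j=(i,i')$ arbitrarily, and prescribe
\begin{equation}\label{eq:prescribe}
h^*_{ij}=q,\qquad h^*_{i'j}=(1+\delta)q .
\end{equation}
Let $\mu$ be uniform on these $2m$ pairs. Observations can be simulated from the graph alone, in polynomial time and with exponentially small error in total variation.

Suppose that the graph has a proper coloring $\chi$ with values in $\{1,\dots,k\}$. We show that \eqref{eq:prescribe} extends to a member of $\mathcal M(Q)$. Put
\[
\tau_i=\delta\chi(i)\in(0,\tfrac14],\qquad a_i=\tfrac34\mathbf 1+\tau_i\sign(\zeta)\in[\tfrac12,1]^K .
\]
For $j=(i,i')$, put
\[
\lambda_j=\frac\delta{\tau_{i'}-\tau_i}\in[-1,1],\qquad
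\omega_j=\tfrac43(1-\tau_i\lambda_j)\ge1,\qquad
b_j=\frac{\omega_j+\lambda_j}2\,\zeta_++\frac{\omega_j-\lambda_j}2\,\zeta_-\ge0 .
\]
For every user $r$,
\[
Q(a_r\circ b_j)=\big(\tfrac34\omega_j+\tau_r\lambda_j\big)q=\{1+(\tau_r-\tau_i)\lambda_j\}\,q .
\]
This vector has $\ell_1$-norm at most $5/8$, and it agrees with \eqref{eq:prescribe} for $r=i$ and $r=i'$.

Run the assumed algorithm with $\epsilon=\alpha^2/(8m)$, stopping it at its time bound. Divide $[-1,1]^D$ into $\lceil2C/\alpha\rceil^D$ cubes of side at most $\alpha/C$. Color each vertex $i$ by the cube containing $x_i$, and accept if and only if this produces a proper coloring.

If the graph is $k$-colorable, Markov's inequality gives $\|\hat h-h^*\|_\mu^2\le\alpha^2/(2m)$ with probability at least $3/4$, up to the simulation error. On this event, the error at every prescribed pair is at most $\alpha$. For each edge $j=(i,i')$,
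\[
C\|x_i-x_{i'}\|_\infty\ge\|\hat h_{ij}-\hat h_{i'j}\|\ge\delta\|q\|-2\alpha=2\alpha .
\]
The endpoints therefore lie in different cubes, and we accept. If the graph cannot be colored with $\binom k{\lfloor k/2\rfloor}-1$ colors, then by \eqref{eq:k} we never accept. Hence $\mathrm{NP}=\mathrm{RP}$. \EOP

\end{document}
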